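# The Critical Law for Certifying Shared Gumbel Couplings: Continued Fractions, Score Energy, and the Exponent 8/5

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximately correct marginals at auxiliary inputs help a verifier certify that a sampler has the shared Gumbel joint law at two targets. Consider targets that differ in only two logits, by $-\epsilon$ and $+\theta\epsilon$. Recent work left open the cost of certification when the marginal tolerance is one third of the accuracy $\rho$. For badly approximable $\theta$, it placed the associated score energy between $\epsilon^{-11/7}$ and $\epsilon^{-2}$.

We determine both quantities up to constant factors. We assume a fixed alphabet of at least four labels, targets bounded away from zero, comparable gaps of size at most one, and exact marginals at the two targets. The answers are explicit in the continued fraction of $\theta$. For badly approximable $\theta$, the energy is $\Theta(\epsilon^{-8/5})$ and the optimal cost at confidence $1-\delta$ is
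$$\Theta\big(\log(1/\delta)\,[\rho^{-1}+\epsilon^{1/4}\rho^{-5/4}+\epsilon^{8/5}\rho^{-2}]\big).$$
For rational $\theta$ the energy exponent is $2$. For Liouville $\theta$ it oscillates between $4/3$ and $2$. The lower bounds cover fully adaptive verifiers, and the upper bounds limit the number of calls under every sampler.

## 1 Introduction

A sampler that reuses its randomness across inputs defines a coupling of its outputs. Anonymous (2027) asked how many queries are needed to certify that this coupling, at two targets $p$ and $q$, is within total variation $\rho$ of the shared Gumbel coupling. That work identified an exceptional class of pairs, whose ratios $q_i/p_i$ all agree apart from the smallest and the largest. If every input has exact marginals, such pairs can be certified at cost of order $1/\rho$.

The problem becomes delicate when the auxiliary marginals may be wrong by $\tau=\rho/3$. Let the two outer log-ratio gaps be $\epsilon$ and $\theta\epsilon$, with $\theta$ badly approximable. For small $\epsilon$ and $\rho\le c\epsilon$, Theorem 5.2 of that paper gives a certificate of cost
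$$O\Big(\log(1/\delta)\max\{\epsilon^{1/4}\rho^{-5/4},\ \epsilon^{1/2}\rho^{-7/5},\ \epsilon^{11/7}\rho^{-2}\}\Big).\tag{1}$$
It also bounds the least energy $K_*$ of an extremal perturbation by $c\epsilon^{-11/7}\le K_*\le C\epsilon^{-2}$. The paper asks whether the exponent $11/7$ is attained, and whether the last two regimes of (1) have matching lower bounds.

Both questions have negative answers. We find the sharp laws under the assumptions of Section 2, with no arithmetic condition on $\theta$.

- **Score energy.** We determine the order of $K_*$ uniformly for $\theta$ in a fixed interval $[\theta_0,1]$. It is $\epsilon^{-8/5}$ for badly approximable $\theta$, which improves both known bounds. A single energy exponent exists exactly when $\theta$ is rational or has irrationality exponent two.
- **Critical query complexity.** We prove matching bounds at $\tau=\rho/3$ for the same range of $\theta$. In the badly approximable case, the first term of (1) is optimal down to $\rho=\epsilon^{9/5}$. The middle regime disappears, and the last term becomes $\epsilon^{8/5}\rho^{-2}$.
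- **The tolerance transition.** We determine the optimal order for every $\tau\le\rho/3$. Above this value, our bounds match up to a constant rescaling of $3\tau-\rho$. For badly approximable $\theta$, they give the optimal order at every tolerance.

**Relation to existing work.** The closest work is Anonymous (2027), which builds on the maximum anchors of Moulton & Jiang (2018). We take from it the model, the two-competitor proxy and its error estimate, the use of short steps along rotation orbits, and the conversion of a score inequality into an audited certificate. We reprove these tools in the forms we need. The new ingredients are a composition rule that replaces long paths by recursive doubling, an energy count valid for every continued fraction, and the scores and samplers that attain the bounds.

Our constructions use the fact that choice probabilities are the gradient of a potential whose mixed derivative is the noise density (McFadden, 1981). They also use bounded odd functions of small additive defect. Rolli (2013) studies such functions and shows that the defect is at least the supremum norm. We need near equality at two prescribed points, with control of the derivative. Continued fractions are known to govern minimax rates in boxcar deconvolution (Johnstone & Raimondo, 2004), where they locate small Fourier multipliers. Here they arise from a uniform constraint on marginal error.

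## 2 Model and the critical family

Fix $n\ge4$, $\eta>0$ and $\theta_0\in(0,1]$. Constants depend only on these three numbers unless a subscript adds another parameter. Let $h$ be a probability vector with all $h_i\ge\eta$. For logits $\ell\in\mathbb R^n$, let $w(\ell)$ be the probability vector proportional to $(h_ie^{\ell_i})_i$. The targets are
$$p=w(-\theta\epsilon e_n),\qquad q=w(-\epsilon e_1),\qquad 0<\epsilon\le1,\quad\theta_0\le\theta\le1.\tag{2}$$
Up to symmetry and rescaling of $\epsilon$, this is the critical family of Anonymous (2027) without its arithmetic hypothesis. We call $2,\dots,n-1$ the middle labels.

The reference sampler is $G_w=\arg\min_iE_i/w_i$, where the seed consists of independent unit exponentials $E_i$. With $Y_i=\log(E_i/h_i)$, we have $G_{w(\ell)}=\arg\min_i(Y_i-\ell_i)$.

A general sampler is a measurable map $X_w=F(w,U)\in[n]$ with a hidden seed $U$. It is *allowed* if $X_p\sim p$, $X_q\sim q$, and $\mathrm{TV}(\mathcal L(X_w),w)\le\tau$ for every $w$. The verifier knows $\tau$. Write $J_F$ for the law of $(X_p,X_q)$.

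The verifier opens independent seeds and queries any of them at any inputs. It may adapt, randomize, return to earlier seeds, and choose when to stop. It is a *certificate* if its report $\widehat B\in[0,1]$ satisfies
$$\Pr_F\{\mathrm{TV}(J_F,J_G)\le\widehat B\}\ge1-\delta\ \text{ for all allowed }F,\qquad\Pr_G\{\widehat B\le\rho\}\ge1-\delta.$$
Here $0<\delta\le1/4$, and a run that never stops counts as reporting $1$. A bound on $\mathcal C$ applies to each of three optimal resources: expected seeds under $G$, expected calls under $G$, and worst-case calls over all samplers and coins.

### Scores

A *score* is a square-integrable variable $H$ on the reference probability space. Its marginal field, energy and cap are
$$B_H(w)=\mathbb E[He_{G_w}],\qquad K(H)=\mathbb EH^2,\qquad S_H=\sup_w\|B_H(w)\|,$$
where $\|x\|=\frac12\sum_i|x_i|$. For a zero-sum vector, this norm is the largest sum over a subset of coordinates. The score is *target-null* if $B_H(p)=B_H(q)=0$, which implies $\mathbb EH=0$. Let $D_H$ be the same norm of the signed table $\mathbb E[H\mathbf 1\{G_p=i,G_q=j\}]$.

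If $G_h$ is a middle label, both targets return it. If $G_h=1$ then $G_p=1$, and if $G_h=n$ then $G_q=n$. So the table is supported on the diagonal, first row and last column. For a target-null score, its zero row and column sums force it to equal
$$\sum_{j=2}^{n-1}\beta_j(e_{jj}-e_{1j}-e_{jn}+e_{1n}),\qquad\beta_j=B_H(h)_j.\tag{3}$$
Let $\beta_+$ and $\beta_-$ be the total positive and negative masses of these $\beta_j$. Then
$$D_H=\beta_++\beta_-+\max(\beta_+,\beta_-),\qquad\beta_\pm\le\|B_H(h)\|.\tag{4}$$
Thus $D_H\le3S_H$, which explains the critical tolerance. The critical energy is
$$K_*=\inf\{K(H):H\text{ target-null},\ S_H\le1,\ D_H=3\}.$$
Anonymous (2027) requires instead that $\sum_jc_j\beta_j=3$ for some nonconstant $c\in\{-2,1\}^{n-2}$. Under the cap, both conditions say $\beta_+=\beta_-=1$, so the definitions agree.

## 3 The critical score energy

### 3.1 An arithmetic cost function

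Let $P_j/Q_j$ be the convergents of $\theta$, with $Q_0=1$. If $\theta$ is rational, take its shorter expansion and set the denominator after the last one to $\infty$. We use the classical facts (Khinchin, 1964)
$$\gcd(P_j,Q_j)=1,\qquad\frac1{2Q_{j+1}}\le|Q_j\theta-P_j|\le\frac1{Q_{j+1}}.\tag{5}$$
Set $A(0)=1$, and for integers $N\ge1$ define
$$A(N)=Q_j^2Q_{j+1}\Big(1+\log\frac N{Q_j}\Big)\qquad\text{when }Q_j\le N<Q_{j+1}.\tag{6}$$
Then $A(N)>N$. The function is nondecreasing, since $A(N)\le Q_{j+1}^3\le A(Q_{j+1})$ in this range.

An irrational $\theta$ is *badly approximable* if $Q_{j+1}/Q_j$ is bounded. In that case $A(N)\asymp_\theta(N+1)^3$.

### 3.2 The energy law

**Theorem 3.1 (Uniform energy law).** For the targets (2),
$$\frac1{K_*}=\Theta\Big(\min_{N\ge1}\Big\{\epsilon^2N^2+\frac\epsilon{A(N)}\Big\}\Big).$$

The irrationality exponent of an irrational $\theta$ is $\mu=1+\limsup_j\log Q_{j+1}/\log Q_j\in[2,\infty]$.

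**Corollary 3.2 (Energy exponents).** Fix $\theta$ and let $\epsilon\downarrow0$. If $\theta$ is badly approximable, $K_*=\Theta_\theta(\epsilon^{-8/5})$. If $\theta$ is rational, $K_*=\Theta_\theta(\epsilon^{-2})$. For every irrational $\theta$,
$$\liminf\frac{\log K_*}{\log(1/\epsilon)}=\frac{4\mu}{3\mu-1},\qquad\limsup\frac{\log K_*}{\log(1/\epsilon)}=\frac{2\mu+4}{\mu+3}.$$
For Liouville numbers, where $\mu=\infty$, these values are $4/3$ and $2$.

The exponent is therefore $8/5$ for almost every $\theta$. The corollary also shows that the earlier lower bound needs an arithmetic hypothesis: $K_*\ge c\epsilon^{-11/7}$ fails whenever $\mu>11/5$.

### 3.3 Where the exponent 8/5 comes from

All our results follow from two propositions, proved in Appendices A and B.

**Proposition 3.3 (Finite inequality).** There is $c_1\in(0,1]$ with the following property. For each $N\ge1$, some pool $\mathcal S_N\supseteq\{p,q,h\}$ of at most $CN^2$ inputs, with logits bounded by $C\epsilon N$, satisfies
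$$D_H\le\Big(3-\frac{c_1}N\Big)\max_{w\in\mathcal S_N}\|B_H(w)\|+C\sqrt{K(H)\Big(\epsilon^2+\frac\epsilon{N^2A(N)}\Big)}\tag{7}$$
for every target-null score $H$.

Call an integer $N\ge0$ *admissible* if $A(N)<\infty$ and $\epsilon N^3\le1$.

**Proposition 3.4 (Extremal scores).** For each admissible $N$ there are target-null scores $H_N$ and $H_N^*$, both of cap at most one, with the following properties.

1. $B_{H_N}(h)=s_N(e_3-e_2)$ with $1\le1/s_N\le1+C_0/(N+1)$, and
$$K(H_N)+\|H_N\|_\infty\le CA(N)/\epsilon.$$
2. $B_{H_N^*}(h)=e_3-e_2$, and
$$K(H_N^*)\le C\Big[\frac{A(N)}\epsilon+\frac1{\epsilon^2(N+1)^2}\Big],\qquad\|H_N^*\|_\infty\le C\Big[\frac{A(N)}\epsilon+\frac1{\epsilon^2(N+1)}\Big].$$

In outline, the field of a score near $h$ is dominated by races with two close competitors. If $D_H$ is within $1/N$ of its maximum, this part of the field must oscillate along the orbit of the rotation by $\theta$, over a logit range of order $\epsilon N$. The oscillation costs energy $A(N)/\epsilon$. Races with three close competitors supply the missing $1/N$, at energy $(\epsilon N)^{-2}$. When $A(N)\asymp N^3$, the two costs balance at $N\asymp\epsilon^{-1/5}$.

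The earlier argument reaches logit distance $k\epsilon$ by $k$ short steps, which accumulates an error proportional to $k^{3/2}$. We compose two configurations at distance $k\epsilon/2$ instead. The error then grows linearly in $k$, and Proposition 3.4 shows that the resulting energy bound is sharp.

## 4 Optimal seed and call complexity

Define the critical rate and the relative excess tolerance by
$$\Gamma=\min_{N\ge1}\Big\{\frac N\rho+\frac{\epsilon^2N^2}{\rho^2}+\frac\epsilon{\rho^2A(N)}\Big\},\qquad\gamma=\frac{3\tau}\rho-1.$$

**Theorem 4.1 (Uniform resource law).** Consider the targets (2) and the allowed samplers of Section 2. Let $0<\rho\le\eta/(4e)$.

(a) If $0\le\tau\le\rho/3$, then, with $1/0=\infty$,
$$\mathcal C=\Theta\Big(\log(1/\delta)\min\Big\{\Gamma,\frac1{\rho-3\tau}\Big\}\Big).$$

(b) If $\tau>\rho/3$, then
$$c\Big[\Gamma+\frac\epsilon{\rho^2A(\lfloor C/\gamma\rfloor)}\Big]\le\frac{\mathcal C}{\log(1/\delta)}\le C\Big[\Gamma+\frac\epsilon{\rho^2A(\lfloor c/\gamma\rfloor)}\Big].$$

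**Corollary 4.2 (Explicit rates).** Under the same assumptions, if $\theta$ is badly approximable, then for every $\tau\ge0$,
$$\frac{\mathcal C}{\log(1/\delta)}\asymp_\theta\min\Big\{\frac1{(\rho-3\tau)_+},\ \frac1\rho+\frac{\epsilon^{1/4}}{\rho^{5/4}}+\frac{\epsilon^{8/5}}{\rho^2}+\frac{\epsilon\min(\gamma_+,1)^3}{\rho^2}\Big\}.$$
If $\theta$ is rational and $\tau=\rho/3$, then $\mathcal C\asymp_\theta\log(1/\delta)[\rho^{-1}+\epsilon^2\rho^{-2}]$.

For example, take $\tau=\rho/3$ and $\rho\le\epsilon^2$. As $\epsilon\downarrow0$, certification with $\theta=(\sqrt5-1)/2$ is harder than with $\theta=5/8$ by a factor of order $\epsilon^{-2/5}$.

Two kinds of sampler attain the critical lower bound. The first tilts the race by $H_N$ and makes up the missing distance on a rare branch that abandons the race. The second tilts by $H_N^*$ and needs only an arbitrarily rare extra branch. For badly approximable $\theta$, the second construction applies once $\rho\lesssim\epsilon^{9/5}$, which is also where it becomes the harder one to detect.

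## 5 Discussion

With exact marginals, the order of the certification cost is set by the spread of the interior log-ratios. At the critical tolerance it also depends on how well the ratio of the outer gaps can be approximated by fractions. The function $A$ describes this dependence up to constants.

We keep the alphabet fixed, the gaps comparable and the target marginals exact. The limit $\theta\to0$ is not covered. The two bounds in Theorem 4.1(b) can differ when $1/\gamma$ is within a constant factor of a large jump of $A$. All costs count sampler calls and exclude computation.

## A The finite inequality

This appendix proves Proposition 3.3. Fix a target-null $H$, write $K=K(H)$, and let $S$ be the maximum in (7). The pool consists of $p,q,h$ and every input used below, taken over all ordered partitions of the middle labels into two nonempty groups. These inputs do not depend on $H$. We count them at the end.

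If $\beta_+$ or $\beta_-$ vanishes, (4) gives $D_H\le2S$ and we are done. Otherwise put
$$s=\tfrac12(\beta_++\beta_-)\le S,\qquad\xi=S-s+\epsilon\sqrt K.$$

### A.1 Reduction to two profiles

This subsection adapts Appendix C.3 of Anonymous (2027). Let $Z_1=Y_1$ and $Z_4=Y_n$. Let $Z_2$ be the minimum of $Y_j$ over middle labels with $\beta_j<0$, and let $Z_3$ be the minimum over the other middle labels. These four clocks are logarithms of independent exponentials, so their densities are at most one.

For $z\in\mathbb R^4$, give logit $\epsilon z_i$ to every label in group $i$. Define
$$O(z)=\mathbb E\big[H\mathbf 1\{\arg\min_i(Z_i-\epsilon z_i)\in\{1,4\}\}\big].$$
Then $|O(z)|\le S$ for inputs in the pool. Define the proxy $O^{\rm bin}(z)$ in the same way, allowing only the two smallest clocks to compete.

Let $\mathcal E_{ij}$ be the event that the two smallest clocks are $i$ and $j$, in either order. Put
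$$F_{ij}(x)=\mathbb E[H\mathbf 1_{\mathcal E_{ij}}\mathbf 1\{Z_i-Z_j<\epsilon x\}],\qquad f=\tfrac12(F_{12}-F_{13}),\qquad g=\tfrac12(F_{42}-F_{43}).$$
The proxy is a constant plus the sum of $F_{ij}(z_i-z_j)$ over $i\in\{1,4\}$ and $j\in\{2,3\}$. Hence
$$\begin{aligned}\Omega(x,y,t)&:=\tfrac12\big[O^{\rm bin}(x,-t,0,y)-O^{\rm bin}(x,0,-t,y)\big]\\&=f(x+t)-f(x)+g(y+t)-g(y).\end{aligned}$$

The event defining $F_{12}(0)-F_{12}(-1)$ is that $G_p=1$ and $G_q$ lies in group 2. By (3), its signed mass is $\beta_-$. Reading the other three increments in the same way gives
$$f(0)-f(-1)=g(0)-g(-\theta)=s.\tag{8}$$

Write $f[I]$ for the increment of $f$ over an interval $I$. Cauchy–Schwarz gives
$$f[I]^2\le\epsilon|I|\sum_{j=2,3}\mathbb E[H^2\mathbf 1\{Z_1-Z_j\in\epsilon I\}].$$
So every family of nondegenerate intervals with bounded overlap satisfies
$$\sum_If[I]^2/|I|\le C\epsilon K.\tag{9}$$

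**Lemma A.1 (Proxy comparison).** Let two triples have sup norm at most $r$ and sup distance at most $L$. Then
$$\Omega(x,y,t)-\Omega(x',y',t')\le2S+C\epsilon\sqrt{KrL},\tag{10}$$
$$\Omega(x,y,t)\le S+C\epsilon\sqrt{Kr|t|}.\tag{11}$$
Each inequality uses at most four inputs.

*Proof.* Let $z,z'\in\mathbb R^4$ have sup norm at most $r$ and distance at most $L$. Every true or proxy winner has a clock within $2\epsilon r$ of the smallest clock. Suppose the integrand of $O-O^{\rm bin}$ differs between $z$ and $z'$. Then two things happen.

First, the true and proxy winners disagree at one of the two points. So at least three clocks lie within $2\epsilon r$ of the smallest.

Second, the true or proxy winner changes from some $i$ to some $j$. So $Z_i-Z_j$ lies in a fixed interval of length at most $2\epsilon L$. By the first observation, some third clock is within $2\epsilon r$ of $Z_i$.

Conditioning on $Z_i$ and taking a union over labels bounds the probability by $C\epsilon^2rL$. By Cauchy–Schwarz, $O-O^{\rm bin}$ changes by at most $C\epsilon\sqrt{KrL}$. This proves (10). For (11), compare with $t=0$, where both the true and the proxy difference vanish identically. □

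### A.2 Short steps

Put $i_0=\lceil2/\theta_0\rceil$, $\mathcal T_f=\{\theta,\theta-1,\theta-2\}$ and $\mathcal T_g=\{1,1-i_0\theta\}$.

**Lemma A.2 (Steps).** For $\varphi\in\{f,g\}$ and $t\in\mathcal T_\varphi$,
$$\varphi(x+t)\le\varphi(x)+C\xi\sqrt{1+|x|}.$$

*Proof.* Apply (11) and (8) with $(y,t)=(-\theta,\theta)$ to obtain the step $\theta$ for $f$. Apply them with $(x,t)=(-1,1)$ to obtain the step $1$ for $g$.

Repeating the latter step gives $g(0)-g(i-\theta)\ge s-C\xi$ for $i=1,2$. Now (11) with $(y,t)=(i-\theta,\theta-i)$ gives the other steps for $f$. Similarly $f(0)-f(i_0\theta-1)\ge s-C\xi$, and (11) with $(x,t)=(i_0\theta-1,1-i_0\theta)$ gives the other step for $g$. □

Define the *deficit* of an ordered pair by
$$d_\varphi(x_+,x_-)=s-\varphi(x_+)+\varphi(x_-).$$
By (8), $d_f(0,-1)=d_g(0,-\theta)=0$. A *move* replaces $x_-$ by $x_-+t$, or $x_+$ by $x_+-t$, for some $t\in\mathcal T_\varphi$. A move inside $[-r,r]$, with $r\ge1$, raises the deficit by at most $C\xi\sqrt r$.

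Each step set has a member in $[\theta_0,1]$ and a member at most $-1$. So from within distance $L$ of a point $a$, $O(L+1)$ moves bring $x_-$ into $[a,a+1)$, or $x_+$ into $(a,a+1]$. Use the negative member to reach the appropriate side of the window, then the positive member to enter it.

All points below come with a representation $u+v\theta$, where $u,v\in\mathbb Z$. We call $v$ the *degree*.

**Lemma A.3 (Rotation orbits).** For every $L$ there is an integer $v_0\ge1$ such that
$$d_f(x_+,x_-)\le C_L\big(|\deg x_+|+|\deg x_-|\big)\xi$$
whenever $|x_\pm|\le L$, $\deg x_-\ge v_0$ and $\deg x_+\le-v_0$.

*Proof.* Start from the pair $(0,-1)$. Bring its second point into $[x_-,x_-+1)$ with at most $v_0$ moves. Keep it in that window using the steps $\theta$ and $\theta-1$. Each move raises its degree by one. After $\deg x_-$ moves in total, the point is congruent to $x_-$ modulo one, so it equals $x_-$. Treat the first point in the same way with the window $(x_+-1,x_+]$. All visited points are bounded in terms of $L$. □

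### A.3 Composition and doubling

**Lemma A.4 (Composition).** Suppose $|x_\pm|,|y_\pm|\le r$, where $r\ge1$, and $|x_+-x_-|,|y_+-y_-|\le L$. Then both
$$d_f(x_++y_-,\ x_-+y_++\theta)\qquad\text{and}\qquad d_g(y_++x_-,\ y_-+x_++1)$$
are at most $d_f(x_+,x_-)+d_g(y_+,y_-)+C_L\xi\sqrt r$.

*Proof.* Expanding and using (8),
$$\begin{aligned}&\Omega(x_-,-\theta,y_++\theta)-\Omega(x_+,0,y_-)\\&\qquad=2s+d_f(x_++y_-,x_-+y_++\theta)-d_f(x_+,x_-)-d_g(y_+,y_-).\end{aligned}$$
The two triples are within distance $L+1$, so (10) proves the first bound. For the second, use $\Omega(-1,y_-,x_++1)-\Omega(0,y_+,x_-)$. □

A composition can translate a pair by $r$ at the same order of cost as one short move at height $r$. The next lemma exploits this through a nearly subadditive recursion, of the kind studied by de Bruijn & Erdős (1952).

**Lemma A.5 (Pairs at every height).** For every integer $k\ge1$, each of $f$ and $g$ has a pair in $[k,k+1]$ with deficit at most $C_1k\xi$ and degrees at most $C_1k$ in absolute value. The pairs for all $k\le N$ use $O(N)$ inputs.

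*Proof.* For $k=1$, move the pairs in (8) into $[1,2]$. For $k\ge2$, compose the $f$-pair at height $\lfloor k/2\rfloor$ with the $g$-pair at height $\lceil k/2\rceil$. Both resulting pairs lie in $[k,k+3]$. A bounded number of moves returns them to $[k,k+1]$.

The deficits are thus at most $c_k\xi$, and the absolute degrees at most $c_k$, for a sequence with bounded first term and
$$c_k\le c_{\lfloor k/2\rfloor}+c_{\lceil k/2\rceil}+C\sqrt k.$$
Level $i$ of the recursion contributes $O(\sqrt{2^ik})$. Summing over $2^i\le2k$ gives $c_k=O(k)$. Each height adds a bounded number of inputs. □

### A.4 Counting oscillations

Let $v_0$ come from Lemma A.3 with $L=2C_1+4$. Assume first that $N\ge N_0:=2v_0+2$. Choose $j$ with $Q_j\le N<Q_{j+1}$, and write $P=P_j$, $Q=Q_j$ and $\sigma=|Q\theta-P|<1/N$.

For $1\le k\le N$, let $(y_+,y_-)$ be the $g$-pair at height $k$. For $0\le i<Q$, put
$$m_k=1+\Big\lceil\frac{2v_0+2C_1k}Q\Big\rceil,\qquad x_-=(v_0+i)\theta-\lfloor(v_0+i)\theta\rfloor,$$
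$$x_+=x_-+y_++\theta-y_--m_k(Q\theta-P).$$
Since $N\ge N_0$, we have $m_k\sigma\le2C_1+1$, so $|x_\pm|\le L$. The degree of $x_-$ is at least $v_0$. The degree of $x_+$ is at most $v_0+Q+2C_1k-m_kQ\le-v_0$. Both degrees are $O(N)$.

Lemma A.3 gives $d_f(x_+,x_-)\le CN\xi$. Composing with $(y_+,y_-)$ yields an interval $I_{k,i}$ with one endpoint $x_-+y_++\theta\in[k,k+3]$ and
$$|f[I_{k,i}]|\ge s-CN\xi,\qquad|I_{k,i}|=m_k\sigma\le C\sigma\,\frac{Q+k}Q\le\frac{C'}Q.\tag{12}$$

If $\sigma=0$, this says $s\le CN\xi$. Suppose $\sigma>0$. For fixed $k$, the stated endpoints lie, modulo one, within $1/Q$ of distinct points of a translated grid of mesh $1/Q$. This follows from $\gcd(P,Q)=1$ and $|i\theta-iP/Q|\le\sigma$. Also, each real number lies in intervals from only boundedly many heights $k$. The whole family therefore has bounded overlap.

By (9), (12) and (5),
$$C\epsilon K\ge(s-CN\xi)_+^2\,\frac{Q^2}\sigma\sum_{k=1}^N\frac1{Q+k}\ge c\,(s-CN\xi)_+^2A(N).$$
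In both cases we obtain
$$s\le C_2N(S-s)+C\sqrt K\big(N\epsilon+\sqrt{\epsilon/A(N)}\big).$$
Solve for $s$ and substitute into $D_H\le S+2s$. The coefficient of $S$ becomes $3-2/(1+C_2N)$, and the remainder is the one in (7).

The orbit moves visit $O(N)$ points, because their values are bounded and their degrees are $O(N)$. Doubling uses $O(N)$ inputs. The final compositions use $O(NQ)$ inputs. All logits are $O(\epsilon N)$.

For $N<N_0$, use the pool for $N_0$, the monotonicity of $A$, and a smaller $c_1$. This proves Proposition 3.3. □

## B Construction of the extremal scores

This appendix proves Proposition 3.4. Fix an admissible $N$ and put $\varsigma=1/(4n(N+1))$. All functions on $\mathbb R^n$ below are invariant under adding a constant to every coordinate. Write $\operatorname{osc}z=\max_iz_i-\min_iz_i$.

### B.1 From potentials to scores

A *pair term* is a function $F(z_i-z_j)$ with $F'$ Lipschitz and
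$$|F|\le C(N+1),\qquad|F'|\le C,\qquad\|F''\|_\infty+\|F''\|_2^2\le CA(N).$$
A *triple term* is a smooth function of the differences among three coordinates. Its support in those differences, and its derivatives of orders zero to three, must be bounded by $C$.

**Lemma B.1 (Realization).** Let $\phi$ be a sum of $O(1)$ pair terms plus $\alpha\in[0,1]$ times a sum of $O(1)$ triple terms. Suppose $\|\nabla\phi\|\le1$ everywhere, and $\|\nabla\phi(z)\|\le1-\varsigma$ when $\operatorname{osc}z\ge1$. Then some score $H$ of cap at most one has $B_H(w(\ell))=\nabla\phi(\ell/\epsilon)$ whenever $\operatorname{osc}\ell\le1$, and
$$K(H)\le C\Big[\frac{A(N)}\epsilon+\frac{\alpha^2}{\epsilon^2}\Big],\qquad\|H\|_\infty\le C\Big[\frac{A(N)}\epsilon+\frac\alpha{\epsilon^2}\Big].$$

*Proof.* Fix a smooth $\omega:\mathbb R^n\to[0,1]$ that vanishes for $\operatorname{osc}\ell\le2$ and equals one for $\operatorname{osc}\ell\ge3$. For a constant $L\ge1$, put
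$$\chi(\ell)=1-\omega(\ell/L)^2,\qquad\Phi(\ell)=\epsilon\chi(\ell)\phi(\ell/\epsilon).$$
Then $\|\nabla\chi\|\le C\sqrt{1-\chi}/L$. Where $\chi=1$, we have $\nabla\Phi(\ell)=\nabla\phi(\ell/\epsilon)$. Elsewhere, with $b=C\epsilon(N+1)/L$,
$$\|\nabla\Phi\|\le\chi(1-\varsigma)+b\sqrt{1-\chi}\le1-\varsigma+b^2/2.$$
Admissibility gives $\epsilon^2(N+1)^2\le8/(N+1)$. So a large constant $L$ ensures $\|\nabla\Phi\|\le1$ everywhere.

Give the quotient $\mathbb R^n/\mathbb R\mathbf 1$ the measure $\prod_{i\ne j}d(y_i-y_j)$, which does not depend on $j$. The density of $Y$ on the quotient is
$$r(y)=(n-1)!\,\frac{\prod_ih_ie^{y_i}}{(\sum_ih_ie^{y_i})^n}.$$
It is bounded below on the support of $\chi$. Define
$$H=(-1)^{n-1}\,\partial_1\cdots\partial_n\Phi(Y)/r(Y).$$

Choose representatives with $y_j=\ell_j$. The event $G_{w(\ell)}=j$ then becomes $y_i>\ell_i$ for all $i\ne j$. Integrating in these $n-1$ variables gives $B_H(w(\ell))_j=\partial_j\Phi(\ell)$. For pair terms that are not smooth, the identity follows by mollifying $F$. Dominated convergence extends the cap to boundary inputs.

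It remains to bound the mixed derivative. By the product rule, a pair term contributes at most $C(\epsilon|F|+|F'|+|F''|/\epsilon)$, evaluated at $(y_i-y_j)/\epsilon$, on a fixed compact set. Since $\epsilon(N+1)\le2$, its supremum and squared integral are $O(A(N)/\epsilon)$. A triple term contributes $O(\alpha/\epsilon^2)$ on a set of volume $O(\epsilon^2)$. □

### B.2 An odd function with defect one

**Lemma B.2.** Let $N\ge28n$ and $s=1-3/N$. There is an odd Lipschitz function $\psi$, supported in $[-N,N]$, such that
$$|\psi|\le s,\qquad\psi(1)=s,\qquad\psi(\theta)=-s,\qquad\|\psi'\|_\infty+\|\psi'\|_2^2\le CA(N),$$
$$|\psi(x+t)-\psi(x)-\psi(t)|\le1\qquad(x,t\in\mathbb R).\tag{13}$$

*Proof.* Take $P,Q,\sigma$ as in Section A.4. Here $\sigma>0$ because $A(N)<\infty$. Put
$$a=\frac{P+Q}{P-Q\theta},\qquad T=\frac{1+\theta}{P-Q\theta},\qquad M=|a|.$$
Then $a=1+QT$ and $a\theta=-1+PT$. By (5), $|T|>N$ and $1\le M\le4QQ_{j+1}$.

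Let $\lambda(x)$ be a representative of $ax$ modulo $T$ of least absolute value. Thus $\lambda(1)=1$ and $\lambda(\theta)=-1$. Define
$$\nu(x)=\max\Big\{1,\ \min_{u,v\in\mathbb Z}\big(|u|+|v|+M|x-u-v\theta|\big)\Big\}.$$
This function is even, subadditive and $M$-Lipschitz. It satisfies $\nu(x)\ge|x|$ and $\nu(1)=\nu(\theta)=1$. Since $ax\equiv u-v+a(x-u-v\theta)$ modulo $T$, it also satisfies $|\lambda|\le\nu$.

With $R=N/3$, set
$$\psi(x)=\lambda(x)\Big(\frac1{\nu(x)}-\frac1R\Big)_+.$$
On a neighborhood of $\{\nu\le R\}$ we have $|\lambda|<|T|/2$, so $\lambda$ is odd and locally affine there. It follows that $\psi$ is odd and Lipschitz, with the stated support, bound and values.

*The defect.* We adapt the argument for the reverse triangle inequality of Kato et al. (2007). Let $x_1+x_2+x_3=0$, ordered so that $r_i=\nu(x_i)$ is nondecreasing, and put $R'=\min(R,r_3)$.

If $r_3\le R$, then $\sum_i\lambda(x_i)$ is a multiple of $T$ of size at most $N<|T|$, so it vanishes. In either case we may therefore replace $R$ by $R'$ in the sum:
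$$\sum_i\psi(x_i)=\sum_i\frac{\lambda(x_i)}{r_i}\Big(1-\frac{r_i}{R'}\Big)_+.$$
The third weight is zero. The other two weights total at most one, because $r_1+r_2\ge r_3\ge R'$. Since $|\lambda(x_i)|\le r_i$, this proves (13).

*The derivative.* Almost everywhere, $|\psi'|\le(2M/\nu)\mathbf 1\{\nu<R\}$. In the minimum defining $\nu$ we may require $|x-u-v\theta|\le\sigma$. Indeed, changing $(u,v)$ by the appropriate one of $\pm(P,-Q)$ reduces a larger remainder by $\sigma$. This saves $M\sigma=P+Q$ and adds at most $P+Q$.

Hence, for $r\ge1$, the set $\{\nu\le r\}$ has measure at most
$$Cr^2\min(r/M,\sigma)\le Cr^2\min(r,Q)/M.$$
Summing over dyadic values of $r$ between $1$ and $2R$ gives
$$\int(\psi')^2\le CM\sum_r\min(r,Q)\le CMQ\Big(1+\log\frac NQ\Big)\le CA(N).$$
Finally, $\|\psi'\|_\infty\le2M\le CA(N)$. □

### B.3 The pair potential

For $N\ge28n$, keep $s=1-3/N$ and put
$$f(x)=\tfrac12\psi(2x+1),\qquad g(y)=-\tfrac12\psi(2y+\theta).$$
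Then
$$|f|,|g|\le s/2,\qquad f(0)=g(0)=s/2,\qquad f(-1)=g(-\theta)=-s/2.\tag{14}$$
Apply (13) twice with increment $2t$. The two copies of $\psi(2t)$ cancel, leaving
$$|f(x+t)-f(x)+g(y+t)-g(y)|\le1.\tag{15}$$
For $N<28n$, put $s=1/2$ and take piecewise linear $f,g$ satisfying (14), with bounded supports and slopes. Then (15) is automatic.

Let $\mathsf F$ and $\mathsf G$ be the primitives of $f$ and $g$ that vanish at zero. Define
$$\phi^{\rm pair}(z)=\mathsf F(z_1-z_2)-\mathsf F(z_1-z_3)+\mathsf G(z_n-z_2)-\mathsf G(z_n-z_3).$$
By (14), its gradient is $s(e_3-e_2)$ at $0$ and vanishes at $-e_1$ and $-\theta e_n$.

For $\mathcal I\subseteq[n]$, call $\sum_{i\in\mathcal I}\partial_i\phi$ a *cut value* of $\phi$. A pair term contributes only if exactly one of its two labels lies in $\mathcal I$. If $\mathcal I$ separates 2 from 3, exactly two terms of $\phi^{\rm pair}$ contribute, and the cut value is at most $s$. Otherwise the cut value is, up to sign, one of $0$, $\partial_1\phi^{\rm pair}$, $\partial_n\phi^{\rm pair}$ and their sum. Each is at most one in absolute value, by (14) and (15).

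Lemma B.1 applied to $(1-\varsigma)\phi^{\rm pair}$ gives $H_N$, with $s_N=(1-\varsigma)s$. This proves part 1 of Proposition 3.4.

### B.4 A corrector with slack

Dividing $\phi^{\rm pair}$ by $s$ gives the full gradient at the origin but can violate the cap. We mix it with a potential that has slack on every cut where a violation can occur.

**Lemma B.3 (Corrector).** There is a sum $\phi^{\rm cor}$ of $O(1)$ pair and triple terms whose gradient is $e_3-e_2$ at $0$ and vanishes at $-e_1$ and $-\theta e_n$. All its cut values are at most one. A cut value at $z$ is at most $1-1/(4n)$ unless $\operatorname{osc}z<1$ and the cut separates 2 from 3.

*Proof.* Put $\zeta=\theta_0/(8n)$. Choose a smooth $\omega:[0,\infty)\to[0,1]$ that equals one near zero, vanishes beyond $\zeta$, and satisfies $r|\omega'(r)|\le\zeta$. This is possible because $\int_0^\zeta dr/r$ diverges.

Given a triple of labels and a center $c$, let $x$ be the orthogonal projection of $z-c$ onto the zero-sum vectors supported on that triple. If $v$ is a difference of two of the triple's unit vectors, the bump $\langle v,x\rangle\omega(|x|_2)$ has gradient within $2\zeta$ of $\omega(|x|_2)v$.

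Let $U_c$ be the sum of two such bumps: one on $\{1,3,n\}$ with $v=e_3-e_1$, and one on $\{1,2,n\}$ with $v=e_1-e_2$. Its gradient equals $e_3-e_2$ near $c$. For $t,t'\in[0,1]$ we have $\|t(e_3-e_1)+t'(e_1-e_2)\|=\max(t,t')$. Hence $\|\nabla U_c\|\le1+4\zeta$ everywhere.

On the support of $U_c$, the difference $z_1-z_n$ is within $2\zeta$ of $c_1-c_n$. So $U_0$, $U_{-e_1}$ and $U_{-\theta e_n}$ have disjoint supports.

Choose a constant $b\in(0,\theta_0/3)$ such that $\nabla U_0=e_3-e_2$ whenever $\operatorname{osc}z\le3b$. Let $\mathsf T(x)=\int_0^x(1-|y|/b)_+\,dy$, and put
$$W(z)=\mathsf T(z_3-z_2)+\sum_{k\ne2,3}\big[\mathsf T(z_3-z_k)+\mathsf T(z_k-z_2)\big].$$
Its gradient is $(n-1)(e_3-e_2)$ at $0$, and $(n-2)(e_3-e_2)$ at $-e_1$ and $-\theta e_n$.

A cut that does not separate 2 from 3 has value at most $n-2$ for $W$, since each bracket contributes at most one. A separating cut receives contributions from $n-1$ terms. Their label pairs form a spanning tree of diameter at most three. The cut value is therefore at most $n-1$, and at most $n-2$ unless $\operatorname{osc}z\le3b$.

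Now define
$$\phi^{\rm cor}=\frac{W+(n-2)(U_0-U_{-e_1}-U_{-\theta e_n})}{2n-3}.$$
It has the three required gradients. A separating cut with $\operatorname{osc}z\le3b$ has value at most one, because $\nabla U_0=e_3-e_2$ there. Every other cut has value at most $(n-2)(2+4\zeta)/(2n-3)\le1-1/(4n)$. □

To finish, put
$$\phi=(1-\alpha)\,\phi^{\rm pair}/s+\alpha\,\phi^{\rm cor},$$
with $\alpha=28n/N$ if $N\ge28n$ and $\alpha=1$ otherwise. Its gradient is $e_3-e_2$ at $0$ and vanishes at $-e_1$ and $-\theta e_n$.

Every cut separating 2 from 3 has value at most one. If the cut does not separate them, or if $\operatorname{osc}z\ge1$, then for $N\ge28n$ its value is at most
$$(1-\alpha)\Big(1+\frac6N\Big)+\alpha\Big(1-\frac1{4n}\Big)\le1-\frac1N.$$
For smaller $N$ it is at most $1-1/(4n)$. Both bounds are at most $1-\varsigma$. Lemma B.1 gives $H_N^*$, and $\alpha\le C/(N+1)$ gives its estimates. This proves Proposition 3.4. □

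## C Proofs of the energy and resource laws

### C.1 The energy

*Proof of Theorem 3.1.* If $S_H\le1$ and $D_H=3$, then (7) gives $1/K(H)\le C(\epsilon^2N^2+\epsilon/A(N))$ for every $N\ge1$.

Conversely, let $N_*$ be the least $N\ge1$ with $\epsilon N^2A(N)\ge1$. Since $A$ is nondecreasing, the minimum in the theorem has order $\epsilon^2N_*^2$. The integer $N=N_*-1$ is admissible, and $A(N)/\epsilon\le4/(\epsilon N_*)^2$. So $H_N^*$ has energy $O((\epsilon N_*)^{-2})$. By (4), it has $D_H=3$. □

*Proof of Corollary 3.2.* We have shown $K_*\asymp(\epsilon N_*)^{-2}$. For badly approximable $\theta$, $N_*\asymp_\theta\epsilon^{-1/5}$. For rational $\theta$, $N_*$ is bounded.

For irrational $\theta$ and $Q_j\le N<Q_{j+1}$,
$$\log A(N)=2\log Q_j+\log Q_{j+1}+o(\log N).$$
Evaluating at the two ends of each range gives
$$\limsup\frac{\log A(N)}{\log N}=\mu+1,\qquad\liminf\frac{\log A(N)}{\log N}=1+\frac2{\mu-1}.$$
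For $N\ge2$, we have $N_*=N$ exactly when $(N-1)^2A(N-1)<1/\epsilon\le N^2A(N)$. So $\log(1/\epsilon)/\log N_*$ has upper limit $\mu+3$ and lower limit $(3\mu-1)/(\mu-1)$. Substitute these into $K_*\asymp(\epsilon N_*)^{-2}$. □

### C.2 Hard samplers from scores

We use the standard sequential change of measure (Kaufmann et al., 2016), in the form of Lemma B.2 of Anonymous (2027). Suppose the reference and an allowed sampler $F$ share one response map, and $\mathrm{TV}(J_F,J_G)>\rho$. Let $I$ be the relative entropy of the reference seed law with respect to that of $F$. Then every certificate satisfies
$$I\cdot\mathbb E_G[\text{opened seeds}]\ge\mathrm{kl}(1-\delta,\delta)\ge c\log(1/\delta).\tag{16}$$
This follows by revealing each seed when it is opened and applying the chain rule and data processing. Each opened seed costs a call, so (16) bounds all three resources.

**Lemma C.1.** Let $H$ be target-null with $S_H\le1$ and $B_H(h)=s(e_3-e_2)$, where $s>0$. If $0\le t\le\tau$, $t\|H\|_\infty\le1/2$ and $3ts\le\rho$, then
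$$\mathcal C\ge\frac{c\log(1/\delta)}{\rho-3ts+t^2K(H)}.$$

*Proof.* The entries $J_G(1,1)=q_1$ and $J_G(n,n)=p_n$ are at least $c_2=\eta/e$. So
$$J'=J_G+c_2(e_{1n}+e_{n1}-e_{11}-e_{nn})$$
is a coupling of $p$ and $q$. Extend it to a sampler with exact marginals by using inverse-CDF sampling at all other inputs.

Choose $\alpha$ with $(\rho-3ts)/c_2<\alpha\le1/2$. On each seed, let $F$ use this sampler with probability $\alpha$. Otherwise let it run the race, with seed law tilted by $1+tH$. Then $F$ has exact target marginals and all marginal errors at most $t$, so it is allowed.

By (3), the tilt changes none of the four corner cells. Hence
$$\mathrm{TV}(J_F,J_G)=3ts(1-\alpha)+2c_2\alpha\ge3ts+c_2\alpha>\rho.$$

Include the branch indicator and the randomness of both branches in the seed. The reference then has the same response map, with an untilted race that is always selected. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
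$$I=-\log(1-\alpha)-\mathbb E\log(1+tH)\le2\alpha+t^2K(H).$$
Apply (16) and let $\alpha$ decrease to its lower limit. □

### C.3 Certificates from score inequalities

The next lemma follows Appendices C.5 and C.6 of Anonymous (2027). Our pools are small enough to query in full on rare seeds, so the search pilot used there is unnecessary. The final test is a betting product (Waudby-Smith & Ramdas, 2024).

**Lemma C.2.** Let $\mathcal S\supseteq\{p,q,h\}$ be a finite pool with logits bounded by $r$. Suppose every target-null score satisfies
$$D_H\le\kappa\max_{w\in\mathcal S}\|B_H(w)\|+\sqrt{VK(H)},$$
where $0\le\kappa\le3$, $V\le C\epsilon$ and $\Delta=\rho-\kappa\tau>0$. Then some certificate uses
$$m=O\big(\log(1/\delta)[\Delta^{-1}+V\Delta^{-2}]\big)$$
seeds. It makes $O(m+|\mathcal S|rm+|\mathcal S|\log(1/\delta))$ calls under every sampler.

*Proof. The residual.* Fix $\mathcal D\subseteq[n]^2$. Among the statistics
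$$T=\mathbf 1_{\mathcal D}(X_p,X_q)-a(X_p)-b(X_q)-\sum_{w\in\mathcal S}\varphi_w(X_w),\qquad\varphi_w\ge0,\quad\sum_w\max\varphi_w\le\kappa,$$
choose one that minimizes $\mathbb E_GT^2$. The minimum is attained, because the subtracted variables form a finite-dimensional subspace plus a compact convex set.

Optimality in $a,b$ makes $T$ a target-null score under $G$. Optimality in $\varphi$ gives $\mathbb E_G[T\sum_w\varphi_w(G_w)]=\kappa\max_w\|B_T(w)\|$. Therefore
$$K(T)\le D_T-\kappa\max_w\|B_T(w)\|\le\sqrt{VK(T)}.$$
So $\mathbb E_GT=0$ and $\mathbb E_GT^2\le V$. For every allowed $F$,
$$\mathbb E_FT\ge J_F(\mathcal D)-J_G(\mathcal D)-\kappa\tau.\tag{17}$$

The statistic is uniformly bounded. Each diagonal cell has reference mass at least $\eta/e$. Each cell $(1,j)$ with $j\ne1$ has mass at least $c\epsilon$, since it occurs when $Y_1\in[0,1]$, $Y_j\in(Y_1,Y_1+\epsilon)$, and all other $Y_i$ exceed $2$. On these cells the conditional mean of $T$ is $O(\sqrt{V/\epsilon})=O(1)$, so $a(i)+b(j)$ is bounded there. Normalizing $a(1)=0$ bounds all of $b$ and then all of $a$. Thus $|T|\le C$ for arbitrary responses.

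*Evaluation.* On each seed query $p$, $q$ and $h$. With $i=X_h$, also query $w(-2re_i)$. If the answer differs from $i$, query the entire pool and set $\widetilde T=T$.

Otherwise draw one input $w'$ with probability $\pi_{w'}$ proportional to $\max\varphi_{w'}$. Form $\widetilde T$ by replacing the sum in $T$ with
$$\sum_w\varphi_w(i)+\frac{\varphi_{w'}(X_{w'})-\varphi_{w'}(i)}{\pi_{w'}}.$$
Skip the draw if every $\varphi_w$ vanishes.

For every sampler, $\widetilde T$ has conditional mean $T$ given the seed, and $|\widetilde T|\le C_3$. Under $G$, a repeated answer $i$ implies that $i$ wins throughout the pool, so $\widetilde T=T$ almost surely. A full evaluation requires two of the $Y_i$ to be within $2r$, which has reference probability $O(r)$.

*The test.* Put
$$\lambda=\min\Big\{\frac1{2C_3},\frac\Delta{8V}\Big\},\qquad m=\Big\lceil\frac{4\log(2^{n^2+1}/\delta)}{\lambda\Delta}\Big\rceil.$$
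Report $\rho$ if, for every $\mathcal D$, the product of $1-\lambda\widetilde T$ over $m$ seeds is at least $e^{-m\lambda\Delta/2}$. Otherwise report $1$.

If $\mathrm{TV}(J_F,J_G)>\rho$, then by (17) some product has mean at most $e^{-m\lambda\Delta}$. Markov's inequality bounds the probability of reporting $\rho$ by $\delta$.

Under $G$, we have $\mathbb E(1-\lambda\widetilde T)^{-1}\le1+2\lambda^2V\le e^{\lambda\Delta/4}$. Markov's inequality for the reciprocal products, with a union over $\mathcal D$, bounds the failure probability by $\delta/2$.

Finally, stop and report $1$ if the number $Z$ of full evaluations is about to exceed $Crm+\log(2/\delta)$. Since $\mathbb E_Ge^Z\le e^{Crm}$, this has reference probability at most $\delta/2$. A report of $1$ is always valid, and the truncation gives the stated call bound. □

### C.4 Proof of Theorem 4.1 and Corollary 4.2

Write
$$\Gamma_1(N)=\frac N\rho+\frac{\epsilon^2N^2}{\rho^2},\qquad\Gamma_2(N)=\frac\epsilon{\rho^2A(N)}.$$
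Let $N_\circ$ be the least $N\ge1$ with $\Gamma_2(N)\le\Gamma_1(N)$. The function $\Gamma_2$ is nonincreasing, and $\Gamma_1(N)\le\Gamma_1(N+1)\le4\Gamma_1(N)$ for $N\ge1$. Hence $\Gamma\asymp\Gamma_1(N_\circ)$.

For $1\le N<N_\circ$, the inequalities $\Gamma_2(N)>\Gamma_1(N)$ and $A(N)>N$ give
$$\epsilon N^3<1,\qquad N^2<1/\rho.\tag{18}$$
In particular, every $N$ with $0\le N<N_\circ$ is admissible.

**Upper bounds.** Let $1\le N\le N_\circ$ satisfy $\gamma\le c_1/(6N)$. Apply Lemma C.2 to (7). The margin satisfies $\Delta\ge c_1\rho/(6N)$. By (18), $|\mathcal S_N|r=O(1)$ and $|\mathcal S_N|=O(1/\rho)$. Hence
$$\mathcal C\le C\log(1/\delta)\,[\Gamma_1(N)+\Gamma_2(N)].\tag{19}$$

For (a), take $N=N_\circ$. If $\tau<\rho/3$, we may also use the pool $\{p,q,h\}$ with $(\kappa,V)=(3,0)$, by (4). This gives the other term of the minimum.

For (b), let $N'=\lfloor c_1/(6\gamma)\rfloor$. If $N'\ge1$, use (19) with $N=\min(N',N_\circ)$. If $N'=0$, use the pool $\{p,q,h\}$ with $(\kappa,V)=(0,C\epsilon)$. This choice is valid by Cauchy–Schwarz, because $-\beta_j$ is the integral of $H$ over a cell of probability at most $\epsilon$. Its cost is $O(\log(1/\delta)[1/\rho+\Gamma_2(0)])$.

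**Lower bound in (a).** It suffices to make the denominator in Lemma C.1 at most $\rho-3\tau+C/\Gamma$. Put $N=N_\circ-1$, and let $C_4$ be a large constant.

Suppose first that $\epsilon^2N_\circ>C_4\rho$. Then $\Gamma\asymp(\epsilon N_\circ/\rho)^2$. We also have $A(N)/\epsilon\le4/(\epsilon N_\circ)^2$, by the minimality of $N_\circ$ when $N\ge1$ and by $\epsilon\le1$ when $N=0$. Use $H_N^*$ with $t=\tau$. Then $t\|H_N^*\|_\infty\le C\rho/(\epsilon^2N_\circ)\le1/2$ and $t^2K(H_N^*)\le C/\Gamma$, as required.

Suppose instead that $\epsilon^2N_\circ\le C_4\rho$. Then $\Gamma\asymp N_\circ/\rho$. If $N_\circ$ is below a large constant, take $t=0$, for which the denominator is $\rho\le C/\Gamma$. Otherwise use $H_N$ with $t=\tau$. Since $A(N)/\epsilon<1/(\rho N)$, we have $t\|H_N\|_\infty\le C/N\le1/2$ and
$$\rho-3ts_N+t^2K(H_N)\le\rho-3\tau+C\rho/N.$$

**Lower bound in (b).** The allowed class contains the class at tolerance $\rho/3$, so $\mathcal C\ge c\log(1/\delta)\Gamma$. Put $N=\lfloor C_0/\gamma\rfloor$. If $N\ge N_\circ$, or if $\rho\Gamma_2(N)$ is below a large constant, then $\Gamma_2(N)=O(\Gamma)$ and nothing more is needed.

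Otherwise $N$ is admissible and $1/s_N\le1+\gamma$. Use $H_N$ with $t=\rho/(3s_N)\le\tau$. Here $t=O(\rho)$, so $t\|H_N\|_\infty\le C/(\rho\Gamma_2(N))\le1/2$. The denominator in Lemma C.1 is $t^2K(H_N)\le C/\Gamma_2(N)$. This completes the proof of Theorem 4.1. □

**Explicit rates.** For badly approximable $\theta$, substitute $A(N)\asymp_\theta(N+1)^3$. Balancing $\Gamma_2$ against each term of $\Gamma_1$ gives
$$\Gamma\asymp_\theta\rho^{-1}+\epsilon^{1/4}\rho^{-5/4}+\epsilon^{8/5}\rho^{-2}.$$
This order is attained at $N=\lceil\min\{(\epsilon/\rho)^{1/4},\epsilon^{-1/5}\}\rceil$. Both values of $1/A$ in part (b) have order $\min(\gamma,1)^3$.

For rational $\theta$, $\Gamma_2(N)$ vanishes once $N$ reaches the denominator of $\theta$, so $\Gamma\asymp_\theta\Gamma_1(1)$. This proves Corollary 4.2. □
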